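\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Sym}{{\mathcal S}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{rems}[thm]{Remarks}

\begin{document}

\title[Counting conical intersections]{Counting conical intersections in the Takagi factorization of matrices depending on two parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The singular values of an $n\times n$ complex symmetric matrix depending on two real parameters generically coalesce at isolated points, the conical intersections. For every $n\ge2$ we determine which numbers of these points occur for generic functions in three classes. For complex pencils $A_0+zA_1$ the possible numbers run, in steps of two, from $\lfloor n/2\rfloor$ to $1^2+2^2+\dots+(n-1)^2$. For polynomials of degree $d$ in two real variables they run, in steps of two, from $\lfloor n/2\rfloor$ ($d$ odd) or $0$ ($d$ even) to $d^2n(n-1)(4n+1)/6$. For the trigonometric functions in the experiments of Dieci, Papini and Pugliese, counted on a fundamental domain, they are the even numbers from $0$ to $n(n-1)(4n+1)/3$. The lower bounds come from a parity law. It also shows that, for each odd $j<n$, every three-dimensional real space of complex symmetric matrices contains a nonzero matrix with $\sigma_j=\sigma_{j+1}$.
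\end{abstract}

\maketitle

\section{Introduction. Coalescing singular values of a complex symmetric matrix.}\label{Intro}

Let $\Sym_n$ be the space of complex symmetric $n\times n$ matrices, $n\ge 2$. Every $A\in\Sym_n$ has a Takagi factorization
$$A=USU^T,\qquad U^*U=I,\qquad S=\diag(\sigma_1,\dots,\sigma_n),\quad \sigma_1\ge\dots\ge\sigma_n\ge0;$$
see \cite{HJ}. The $\sigma_j$ are the singular values of $A$. The columns of $U$ satisfy $A\bar u_j=\sigma_ju_j$, and we call them Takagi vectors.

Dieci, Papini and Pugliese \cite{DPP} showed that in $\Sym_n$ a double singular value has real codimension $2$, and so does a loss of rank. They also showed how to detect these events from sign changes of the Takagi vectors along loops. For random trigonometric functions of two parameters, their experiments indicate an order of $n^2$ coalescings and an order of $n$ losses of rank.

Two real parameters are also one complex parameter, so the simplest function to which this theory applies is a pencil $A_0+zA_1$. A generic pencil loses rank at exactly $n$ points. At how many points do its singular values coalesce? Must there be any? We answer these questions for pencils, for polynomials in two real variables, and for the functions used in \cite{DPP}.

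Each of our three classes consists of the functions $A(p)=\sum_{k=0}^r\phi_k(p)A_k$, where the $A_k\in\Sym_n$ are arbitrary and $p$ ranges over a compact surface $X$. The vector $\phi(p)$ is defined up to a nonzero factor, which does not affect coalescings.
\begin{itemize}
\item[(C)] \emph{Complex pencils.} Here $X=\C\PP^1$ and $A=sA_0+tA_1$. For $(s,t)=(1,z)$ this is $A_0+zA_1$.
\item[(P$_d$)] \emph{Polynomials of degree $d\ge1$.} Here $X=\R\PP^2$ and the $\phi_k$ are the monomials of degree $d$ in $(\xi_0,\xi_1,\xi_2)$. For $\xi=(1,x,y)$ this is the general polynomial of degree at most $d$ in $(x,y)\in\R^2$.
\item[(T)] \emph{Trigonometric functions.} Here $A=A_0\cos x+A_1\sin x+A_2\cos y+A_3\sin y$, and $X$ is $\R^2$ modulo the translations by $(2\pi,0)$ and $(\pi,\pi)$. The domain $[0,2\pi)\times[0,\pi)$ of \cite{DPP} is a fundamental domain.
\end{itemize}

We say that $A$ has a \emph{coalescing of level $j$} at $p$, $1\le j<n$, if $\sigma_j(p)=\sigma_{j+1}(p)$. Suppose that this singular value is positive and exactly double, with Takagi vectors $u,v$, and put
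\begin{equation}\label{beta}
\beta(\dot A)=\bigl(\Real(u^*\dot A\bar u-v^*\dot A\bar v),\ \Real(u^*\dot A\bar v)\bigr)\in\R^2,\qquad \dot A\in\Sym_n .
\end{equation}
The coalescing is a \emph{conical intersection} if $\beta\circ d_pA$ is invertible. The function $A$ is \emph{generic} if all its coalescings on $X$ are conical intersections. We then write $N_j$ for the number of those of level $j$, and $N=N_1+\dots+N_{n-1}$. Almost every function in each class is generic. In the classes (C) and (P$_d$), almost every function has no coalescing at infinity, so one may equally well count in the plane. Finally, a \emph{regular loss of rank} is a zero of $\det A$ at which the real Jacobian of $\det A$ is invertible.

\begin{thm}\label{Main}
Let $n\ge2$ and $K_n=3\binom n2+4\binom n3=n(n-1)(4n+1)/6$. Consider the table
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c}
\text{class}&N_j \bmod 2&N_{\min}&N_{\max}&R_{\max}\\ \hline
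\mathrm{(C)}&j&\lfloor n/2\rfloor&1^2+2^2+\dots+(n-1)^2&n\\
\mathrm{(P}_d),\ d\text{ odd}&j&\lfloor n/2\rfloor&d^2K_n&d^2n^2\\
\mathrm{(P}_d),\ d\text{ even}&0&0&d^2K_n&d^2n^2\\
\mathrm{(T)}&0&0&2K_n&2n^2
\end{array}
$$
In each class the following statements hold.
\begin{itemize}
\item[(i)] For every generic function, each $N_j$ has the parity shown.
\item[(ii)] The values of $N$ on generic functions are exactly $N_{\min},\,N_{\min}+2,\,\dots,\,N_{\max}$.
\item[(iii)] Every function, generic or not, has at most $N_{\max}$ conical intersections and at most $R_{\max}$ regular losses of rank. Some generic function attains both bounds.
\end{itemize}
\end{thm}

The closest earlier results concern eigenvalues of real symmetric $m\times m$ matrices. Lax \cite{Lax} proved that for $m\equiv2\pmod4$ every three-dimensional space of such matrices contains a nonzero matrix with a multiple eigenvalue. Friedland, Robbin and Sylvester \cite{FRS} showed that this holds precisely when $m\not\equiv0,\pm1\pmod 8$. A generic space of this kind has, projectively, at most $\binom{m+1}3$ such points, and the bound is attained; see Sanyal \cite{Sanyal} and the account in \cite{BKL}. The possible numbers of real nodes of quartic spectrahedra were classified in \cite{DI}; see also \cite{ORSV}. Frank, P\'alyi, Pint\'er and Varjas \cite{FPPV} bound the number of crossings born from a multiple degeneracy by counting complex points of a determinantal variety. We use this same method for our upper bounds. For average counts in related random models, see \cite{WA,BKL,SKWGG}.

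These results can be applied to the real matrix of size $m=2n$ associated with $A$ in \eqref{Mmat} below, but they do not give Theorem \ref{Main}. The crossing rule says nothing when $4$ divides $n$, and it does not distinguish a coalescing from a loss of rank. The upper bound $\frac12\binom{2n+1}3$ that one obtains for pencils is asymptotically twice the true maximum.

In Section \ref{Deform} we show that the count changes by two at a time under deformation. In Section \ref{Lower} we construct a pencil with the fewest conical intersections, and deduce the parity law and a crossing rule valid for every $n$. Section \ref{Upper} contains the upper bounds. In Section \ref{Sharp} we show that they are attained and complete the proof.

\section{Nodes, generic functions, deformations.}\label{Deform}

As in \cite{DPP}, we associate to $A\in\Sym_n$ the real symmetric matrix
\begin{equation}\label{Mmat}
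M(A)=\bmat{\Real A&\Img A\\ \Img A&-\Real A}.
\end{equation}
Under the identification $\R^{2n}=\C^n$, this is the map $u\mapsto A\bar u$, and its bilinear form is $\Real(u^*A\bar v)$. Its eigenvalues are $\pm\sigma_j$, with eigenvectors $u_j$ and $iu_j$.

Let $\Phi$ be an analytic map from a real or complex three-dimensional manifold to symmetric matrices over the same field. We call $q$ a \emph{node} of $\Phi$ if $\ker\Phi(q)$ has dimension $2$ and the map
$$\dot q\longmapsto d_q\Phi(\dot q)\big|_{\ker\Phi(q)}$$
is a bijection onto the symmetric bilinear forms on that kernel.

Nodes are unaffected by changes of coordinates, by congruences, by nonvanishing scalar factors, and by passing to the Schur complement of an invertible principal block. The last operation reduces $\Phi$, near $q$, to a $2\times2$ matrix, and a node is then a regular zero of its three entries. Hence nodes are isolated among the points of corank at least $2$, and they persist under small perturbations of $\Phi$. By \eqref{beta}, the conical intersections of $A(p)$ correspond exactly to the nodes $(p,\sigma)$ of $M(A(p))-\lambda I$ with $\sigma>0$.

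Let $\Sigma_j\subset\Sym_n$ be the set where $\sigma_j=\sigma_{j+1}$. Let $Z_0$ be the closed set of matrices that lie in two of the $\Sigma_j$ or have $\sigma_{n-1}=0$. The next lemma is a slight refinement of the codimension count in \cite{DPP}.

\begin{lem}\label{Codim}
Near a matrix at which $\sigma_j=\sigma_{j+1}$ is positive and exactly double, $\Sigma_j$ is an analytic manifold of codimension $2$, with tangent space $\ker\beta$. The set $Z_0$ has codimension at least $4$.
\end{lem}
\begin{proof}
Take the Schur complement of $M(A)-\lambda I$ onto the real span of $u,v$. Its trace vanishes for a unique $\lambda$ near $\sigma_j$, depending analytically on $A$. The remaining two equations define $\Sigma_j$, and their differential is $\beta$. This is onto, because $\beta(c_1uu^T+c_2(uv^T+vu^T))=(c_1,c_2)$ for real $c_1,c_2$.

Next, suppose that the distinct positive singular values have multiplicities $n_1,\dots,n_k$, and that $0$ has multiplicity $n_0$. The stabilizer of $S$ under $S\mapsto USU^T$ is $O(n_1)\times\dots\times O(n_k)\times U(n_0)$. So these matrices form a set of codimension $n_0(n_0+1)+\sum_{l=1}^k\bigl(n_l(n_l+1)/2-1\bigr)$. For every pattern occurring in $Z_0$ this is at least $4$.
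\end{proof}

Thus a conical intersection is a transversal intersection with $\Sigma_j$. From now on $\F$ denotes one of our classes, regarded as a real vector space, and $h=\dim\F$. We use standard facts on semialgebraic sets (dimension, Sard's theorem, semialgebraic choice), for which we refer to \cite{BCR}.

\begin{thm}\label{Walls}
The generic functions form an open subset of $\F$ of full measure, on which each $N_j$ is locally constant. After an arbitrarily small perturbation, any two generic functions are the endpoints of a segment with the following property. All but finitely many functions on the segment are generic, and across each exceptional one at most one of the $N_j$ changes, by $\pm2$.
\end{thm}
\begin{proof}
Openness and local constancy follow from transversality and the compactness of $X$.

For each $p$, the evaluation $A\mapsto A(p)$ maps $\F$ onto $\Sym_n$. By Lemma \ref{Codim}, the closed semialgebraic set $Z$ of functions that meet $Z_0$ has dimension at most $h-2$. For the same reason
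$$\Gamma=\{(A,p)\in(\F\setminus Z)\times X:\ A\text{ has a coalescing at }p\}$$
is a semialgebraic manifold of dimension $h$. The level of the coalescing is locally constant on $\Gamma$, and the projection $\pi:\Gamma\to\F\setminus Z$ is proper. At a point of level $j$, the tangent space of $\Gamma$ is
\begin{equation}\label{Tangent}
\{(\dot A,\dot p):\ \dot A(p)+d_pA(\dot p)\in T\Sigma_j\}.
\end{equation}
So the regular points of $\pi$ are the conical intersections. By Sard's theorem the set $W_1$ of critical values has dimension at most $h-1$. This proves that almost every function is generic.

Let $W_2\subset W_1$ be the set of functions over which $\pi$ has at least two critical points. We claim that $\dim W_2\le h-2$. At a critical point $(A,p)$ there is a nonzero $\nu\in\Sym_n$ orthogonal to both $T\Sigma_j$ and the range of $d_pA$. By \eqref{Tangent}, the nonzero functional
\begin{equation}\label{Conormal}
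\dot A\longmapsto\Real\operatorname{tr}\bigl(\nu^*\dot A(p)\bigr)=\sum_k\Real\operatorname{tr}\bigl(\phi_k(p)\,\nu^*\dot A_k\bigr)
\end{equation}
vanishes on the range of $d\pi$. If the claim failed, $W_2$ would contain a piece of smooth hypersurface over which two distinct critical points $p(A)$, $p'(A)$ can be chosen smoothly. The tangent hyperplane of this piece would lie in the range of $d\pi$ at both points. The two functionals \eqref{Conormal} would then be proportional, and hence so would the vectors $\phi(p)$ and $\phi(p')$. In all three classes this forces $p=p'$, and the claim follows.

Now join the two given functions by a segment, and translate it by a small $g\in\F$. For almost every $g$, the translated segment $A^\tau$, $0\le\tau\le1$, misses $Z\cup W_2$, meets $W_1$ in a finite set not containing the endpoints, and is transversal to $\pi$. The first two properties follow from the dimension bounds, and the third from parametric transversality. Therefore
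$$\{(\tau,p):\ (A^\tau,p)\in\Gamma\}$$
is a compact one-dimensional manifold, with boundary over $\tau=0,1$. On it the function $\tau$ has finitely many critical points, and their critical values are distinct. On either side of a critical point $\tau$ is strictly monotone. So the number of preimages of $\tau$ near that point changes by $0$ or $\pm2$, and all these preimages have the same level.
\end{proof}

\section{The smallest count, parity, and a crossing rule.}\label{Lower}

By Theorem \ref{Walls}, the parity of each $N_j$ is the same for all generic functions of a class, so it can be read off from one example. The following example also has the smallest possible count.

Let $m=\lfloor n/2\rfloor$. Let $L(s,t)$ be the $m\times(n-m)$ matrix with $s$ on the diagonal, $t$ on the first superdiagonal, and zeros elsewhere. For $\rho,\eps>0$, put
\begin{equation}\label{MinPencil}
P(s,t)=\bmat{\eps tI_m&W\\ W^T&0},\qquad W=\diag(\rho,\rho^2,\dots,\rho^m)\,L(s,t).
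\end{equation}

\begin{thm}\label{MinThm}
If $\rho$ is small enough, and then $\eps$ is small enough, the pencil \eqref{MinPencil} is generic. It has $N_j=1$ for odd $j$ and $N_j=0$ for even $j$.
\end{thm}
\begin{proof}
We normalize $|s|^2+|t|^2=1$ and put $H=WW^*$.

\smallskip\noindent\underline{Choice of $\rho$.} Let $1\le k<m$. The first $k$ rows of $L$ have minors equal to $s^k$ and to $t^k$. So the leading $k\times k$ minor $\Delta_k$ of $LL^*$ is bounded away from $0$. As $\rho\to0$, the $k$-th compound matrix of $H$, divided by $\rho^{k(k+1)}$, tends uniformly to $\Delta_k\,\omega\omega^*$, where $\omega=e_1\wedge\dots\wedge e_k$. It follows that the ratio of the $(k+1)$-st to the $k$-th largest eigenvalue of $H$ tends to $0$, and that the span of the first $k$ eigenvectors tends to that of $e_1,\dots,e_k$. Hence the unit eigenvectors $a_1,\dots,a_m$ of $H$ tend, uniformly and up to phases, to $e_1,\dots,e_m$. We fix $\rho<1$ so small that, for all $(s,t)$,
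\begin{equation}\label{Graded}
H\text{ has simple eigenvalues, and }\ a_k^Ta_k\ne0\ \text{ for }k=1,\dots,m .
\end{equation}

\smallskip\noindent\underline{For $t\ne0$, the kernel of $P$ has dimension at most $1$.} Suppose that $\eps ta+Wb=0$ and $W^Ta=0$. If $W$ has rank $m$, then $a=0$. Otherwise $n=2m$ and $s=0$. In that case $W^Ta=0$ gives $a\in\C e_m$, and the last row of $W$ is zero, so again $a=0$. In both cases $b\in\ker W$, which has dimension at most $1$.

\smallskip\noindent\underline{For $t\ne0$ and small $\eps$, positive singular values are simple.} For $\sigma>0$ and $u=(a,b)$, the equation $P\bar u=\sigma u$ is equivalent to
\begin{equation}\label{Reduced}
b=W^T\bar a/\sigma,\qquad(\sigma^2I-H)a=\eps\sigma t\,\bar a .
\end{equation}
Multiplying the second equation by $a^*$, and using that $H$ is Hermitian, we get
\begin{equation}\label{Phase}
\Img(\bar t\,a^Ta)=0 .
\end{equation}
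Suppose that, along a sequence $\eps\to0$, there are points with $t\ne0$ at which some $\sigma>0$ is multiple. At each of them \eqref{Reduced} and \eqref{Phase} hold for all $a$ in a real two-dimensional subspace of $\C^m$. Pass to a subsequence along which $(s,t)$, $\sigma$, the number $t/|t|$ and these subspaces converge. Let $\gamma$ be the limit of $t/|t|$, and $V$ the limit of the subspaces. By \eqref{Reduced}, $V$ lies in an eigenspace of the limiting $H$. So $V=\C a_k$ for some $k$, by \eqref{Graded}. By \eqref{Phase}, $\Img(\bar\gamma c^2a_k^Ta_k)=0$ for all $c\in\C$. This contradicts \eqref{Graded}.

\smallskip\noindent\underline{The point $t=0$.} The singular values of $P(1,0)$ are $\rho,\dots,\rho^m$, each double, together with a simple $0$ if $n$ is odd. Takagi vectors for $\rho^k$ are
$$u=(e_k,e_k)/\sqrt2,\qquad v=i(e_k,-e_k)/\sqrt2 .$$
Since $L(0,1)$ has zero diagonal, \eqref{beta} gives $\beta(zP(0,1))=\eps(\Real z,\frac12\Img z)$. So we have one conical intersection at each of the levels $1,3,\dots,2m-1$, and no other coalescing.
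\end{proof}

\begin{cor}\label{Parity}
Part {\rm(i)} of Theorem \ref{Main} holds. In each class, the smallest value of $N$ on generic functions is $N_{\min}$.
\end{cor}
\begin{proof}
For (C) we use the pencil \eqref{MinPencil}. For (P$_d$) with $d$ odd we use the function $|\xi|^{d-1}P(\xi_0,\xi_1+i\xi_2)$, which has the same $N_j$. The functions $|\xi|^d\diag(n,\dots,1)$, in (P$_d$) with $d$ even, and $e^{ix}\diag(n,\dots,1)$, in (T), have no coalescings. Theorem \ref{Walls} now gives the parities. When $N_j\equiv j\pmod 2$, each of the $\lfloor n/2\rfloor$ odd levels has $N_j\ge1$. The examples attain the resulting lower bounds.
\end{proof}

\begin{cor}[Crossing rule]\label{Crossing}
Let $A_0,A_1,A_2\in\Sym_n$ be arbitrary, and let $j<n$ be odd. Then there is a nonzero $\xi\in\R^3$ such that $\xi_0A_0+\xi_1A_1+\xi_2A_2$ has $\sigma_j=\sigma_{j+1}$. In particular, every pencil $A_0+zA_1$ has a coalescing of level $j$ at some $z\in\C\cup\{\infty\}$.
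\end{cor}
\begin{proof}
A generic function in (P$_1$) has $N_j$ odd, hence nonzero. The general case follows by approximation and the compactness of $\R\PP^2$. For pencils, take $A_2=iA_1$.
\end{proof}

\begin{rems}$\,$
\begin{itemize}
\item[(i)] Unlike the rule of \cite{Lax,FRS}, Corollary \ref{Crossing} puts no condition on $n$. It fails for every even $j$, by Theorem \ref{MinThm}. It also fails for two-dimensional real spaces, as $\C\cdot\diag(n,\dots,1)$ shows.
\item[(ii)] For pencils, the parity law can also be seen from the sign changes in \cite[Section 2]{DPP}. Suppose that $A_1$ has distinct positive singular values. On a large circle $z=Re^{i\theta}$, the $j$-th Takagi vector is close to $e^{i\theta/2}u_j(A_1)$, so every Takagi vector changes sign. Hence $N_1$, $N_1+N_2$, $\dots$, $N_{n-2}+N_{n-1}$ are all odd.
\end{itemize}
\end{rems}

\section{Complex nodes and upper bounds.}\label{Upper}

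We need a classical result of Segre; see \cite{HT}. For $m\ge2$, the matrices of rank at most $m-2$ form an irreducible cone in $\Sym_m$, of complex codimension $3$ and degree $\binom{m+1}3$. A node is a transversal intersection with this cone at a matrix of rank $m-2$, and the matrices of lower rank have codimension $6$. This has two consequences.
\begin{itemize}
\item[(S1)] An affine map $\C^3\to\Sym_m$ in a suitable dense Zariski open set has exactly $\binom{m+1}3$ nodes, and none of them lies on a prescribed plane.
\item[(S2)] Let $Y\subset\C\PP^k$ be an irreducible threefold of degree $\delta$. A linear map $\C^{k+1}\to\Sym_m$ has at most $\delta\binom{m+1}3$ nodes on the smooth part of $Y$.
\end{itemize}
To obtain (S2), intersect the graph of the map over $Y$ with the cone above. The number of irreducible components of an intersection is at most the product of the degrees \cite[Example 12.3.1]{Fulton}, and each node is a component.

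\begin{thm}\label{UpThm}
Every function in one of the three classes has at most $N_{\max}$ conical intersections and at most $R_{\max}$ regular losses of rank.
\end{thm}
\begin{proof}
For $F,G\in\Sym_n$, put
$$\M(F,G,\lambda)=\bmat{F&-\lambda I\\-\lambda I&G}.$$
The value of the quadratic form $\M(A,\bar A,\lambda)$ at $(\bar u,u)/\sqrt2$ is $\Real(u^*A\bar u)-\lambda|u|^2$. So $\M(A,\bar A,\lambda)$ is congruent to $M(A)-\lambda I$ through a constant complex matrix. Also, congruence by $\diag(I,-I)$ changes the sign of $\lambda$. Hence a conical intersection with singular value $\sigma$ gives two nodes of the complexified function, at $\lambda=\pm\sigma$. We fix any finite set of conical intersections, and denote its size by $N$.

\smallskip\noindent\underline{Classes (P$_d$) and (T).} The map $\phi$ identifies $X$ with the real part of a smooth surface $X_\C\subset\C\PP^r$ of degree $\delta$. For (P$_d$) this is the Veronese surface, with $\delta=d^2$. For (T) it is the quadric $\phi_0^2+\phi_1^2=\phi_2^2+\phi_3^2$, with $\delta=2$. Put
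$$F=\sum\phi_kA_k,\qquad G=\sum\phi_k\bar A_k .$$
A regular loss of rank is a transversal intersection of the curves $\det F=0$ and $\det G=0$ on $X_\C$. By B\'ezout's theorem there are at most $\delta n^2$ of them.

Let $Y$ be the cone over $X_\C$ in the projective space with coordinates $[\phi:\lambda]$. It has degree $\delta$ and is smooth away from its vertex. On $Y$, the linear map $\M(F,G,\lambda)$ has at least $2N$ nodes with $\lambda\ne0$. They persist if we perturb the linear maps $F$ and $G$ independently. We may therefore assume the following condition.
\begin{itemize}
\item[($*$)] At every common point, the curves $\det F=0$ and $\det G=0$ are smooth and transversal, and the null vectors $v$ of $F$ and $w$ of $G$ satisfy $v^Tw\ne0$.
\end{itemize}
Indeed, ($*$) is a Zariski open condition. It holds for $F=\diag(f_j)$ and $G=C^T\diag(g_j)C$, where $f_j,g_j$ are general linear forms and $C^{-1}$ has no zero entry.

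Under ($*$) there are exactly $\delta n^2$ common points. At each of them, with $\lambda=0$, the kernel of $\M$ is spanned by $(v,0)$ and $(0,w)$. The restriction of $d\M$ to this kernel is
$$\bmat{v^T(dF)v&-v^Tw\,d\lambda\\-v^Tw\,d\lambda&w^T(dG)w}.$$
The diagonal entries are nonzero multiples of $d\det F$ and $d\det G$, so the point is a node. Now (S2) gives
$$2N+\delta n^2\le\delta\binom{2n+1}3,$$
which is $N\le\delta K_n$.

\smallskip\noindent\underline{Class (C).} The bound on the losses of rank is clear. After a M\"obius transformation, the $N$ chosen conical intersections are at finite points. We treat $z$ and $w=\bar z$ as independent variables, and homogenize:
$$F=sF_0+zF_1,\qquad G=sG_0+wG_1,\qquad [s:z:w:\lambda]\in\C\PP^3,$$
where $F_k=A_k$ and $G_k=\bar A_k$. There are at least $2N$ nodes with $s\lambda\ne0$. As before, we may replace $F_0,F_1,G_0,G_1$ by nearby general matrices. Then $F_1$ and $G_1$ are invertible and ($*$) holds on the plane $\lambda=0$, by the same example with $f_j=z-z_js$ and $g_j=w-w_js$. This gives $n^2$ further nodes, with $\lambda=0$ and $s\ne0$.

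The matrix $\M$ has corank $n$ at the two points $[0:1:0:0]$ and $[0:0:1:0]$. We show that a perturbation releases $2\binom{n+1}3$ nodes from each of them. Take a general $Q\in\Sym_n$, and let
$$\M_\eps=\M(F+\eps^2wQ,\ G+\eps^2zQ,\ \lambda).$$
In the chart $z=1$, substitute $(s,w,\lambda)=(\eps^2s',\eps^2w',\eps\ell)$. The Schur complement of the upper left block of $\M_\eps$ is
$$\eps^2\bigl(Q+s'G_0+w'G_1-\ell^2F_1^{-1}+O(\eps^2)\bigr).$$
By (S1), the affine function $Q+s'G_0+w'G_1-\mu F_1^{-1}$ has $\binom{n+1}3$ nodes $(s',w',\mu)$, all with $\mu\ne0$. Each gives two values of $\ell$. So, for small $\eps>0$, the map $\M_\eps$ has $2\binom{n+1}3$ nodes near $[0:1:0:0]$. By symmetry it has as many near $[0:0:1:0]$. The earlier $2N+n^2$ nodes persist. Thus (S2), with $Y=\C\PP^3$, gives
$$2N+n^2+4\binom{n+1}3\le\binom{2n+1}3 .$$
This is $N\le n(n-1)(2n-1)/6=1^2+\dots+(n-1)^2$.
\end{proof}

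\begin{rem}
For $n=2$ the two bounds for pencils coincide, and $N=1$. This can be checked directly. To $A=\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ associate $y=(a+c,\,i(a-c),\,2ib)$. Then $y^Ty=4\det A$ and $y^*y=2\|A\|_F^2$. So $\sigma_1=\sigma_2$ exactly when $y$ is a complex multiple of a real vector. A pencil is a complex line in $\C\PP^2$, and a line that is not real contains exactly one real point.
\end{rem}

\section{Perturbations of diagonal functions. Sharpness of the bounds.}\label{Sharp}

The two maxima
$$1^2+\dots+(n-1)^2=\binom n2+2\binom n3,\qquad K_n=3\binom n2+4\binom n3$$
are sums over pairs and triples of indices. We will attain them by perturbing diagonal functions, so that each pair and each triple of diagonal entries contributes its share.

Let $D(p)=\diag(d_1,\dots,d_n)$ and $E(p)=E(p)^T$ be complex valued affine functions of $p\in\R^2$, and let $D'$ be the linear part of $D$. Put $A_\eps=D+\eps E$. Where $d_j=|d_j|e^{i\theta_j}\ne0$, the vector $u_j=e^{i\theta_j/2}e_j$ is a Takagi vector of $D$. Where $d_jd_k\ne0$, we define, locally and up to sign,
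$$r_{jk}=\Real(u_j^*E\bar u_k)=\Real\bigl(e^{-i(\theta_j+\theta_k)/2}E_{jk}\bigr).$$

\begin{lem}\label{Local}
Let $p_0\in\R^2$, $\sigma\ge0$ and $J=\{j:|d_j(p_0)|=\sigma\}$. Assume one of the following.
\begin{itemize}
\item[(a)] $\sigma>0$, $J=\{j,k\}$, and $p_0$ is a regular zero of $(|d_j|-|d_k|,\ r_{jk})$.
\item[(b)] $\sigma>0$, $J=\{j,k,l\}$, $p_0$ is a regular zero of $(|d_j|-|d_l|,\ |d_k|-|d_l|)$, and $r_{jk}r_{jl}r_{kl}\ne0$ at $p_0$.
\item[(c)] $\sigma=0$, $J=\{j,k\}$, and the $J\times J$ submatrix $T(q)$ of $D'q+E(p_0)$ has a conical intersection at some $q\in\R^2$.
\end{itemize}
Then, for small $\eps>0$, the function $A_\eps$ has a conical intersection whose location and singular value tend to $p_0$ and $\sigma$ as $\eps\to0$.
\end{lem}
\begin{proof}
In case (a), complete $u_j(p),u_k(p)$ to an analytic orthonormal basis of $\R^{2n}$. Near $(p_0,\sigma)$, the Schur complement of $M(A_\eps)-\lambda I$ onto these two vectors is
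$$\bmat{|d_j|-\lambda+O(\eps)&\eps r_{jk}+O(\eps^2)\\ \eps r_{jk}+O(\eps^2)&|d_k|-\lambda+O(\eps)},$$
with analytic remainders. Divide the off-diagonal entry by $\eps$. The three entries then converge to $(|d_j|-\lambda,\,|d_k|-\lambda,\,r_{jk})$, which has a regular zero at $(p_0,\sigma)$. This zero persists and gives a node.

In the other two cases, put $p=p_0+\eps q$ and $\lambda=\sigma+\eps\ell$. Let $V$ be the eigenspace of $M(D(p_0))$ for $\sigma$. The Schur complement of $M(A_\eps)-\lambda I$ onto $V$ is $\eps\,(\Psi(q,\ell)+O(\eps))$, where $\Psi$ is the restriction to $V$ of the form $M(D'q+E(p_0))-\ell I$. So it suffices to find a node of $\Psi$, with $\ell>0$ if $\sigma=0$. In case (c) we have $\Psi=M(T(q))-\ell I$, and such a node exists by hypothesis.

In case (b), $\Psi$ is a $3\times3$ matrix in the basis $u_j,u_k,u_l$. Its off-diagonal entries are the constants $r_{jk},r_{jl},r_{kl}$. Its diagonal entries are $\nabla|d_a|\cdot q-\ell+r_{aa}$, $a\in J$, and by the regularity hypothesis they are affine coordinates on the space of $(q,\ell)$. Set them equal to
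$$r_{jk}r_{jl}/r_{kl},\qquad r_{jk}r_{kl}/r_{jl},\qquad r_{jl}r_{kl}/r_{jk}.$$
Then $\Psi=\pm yy^T$, where $y\in\R^3$ has no zero entry. On the kernel $y^\perp$ the three coordinate functions are pairwise independent, so their squares are linearly independent. These squares are the restrictions of the partial derivatives of $\Psi$. Hence we have a node.
\end{proof}

\begin{thm}\label{MaxThm}
Each of the three classes contains a generic function with $N_{\max}$ conical intersections and $R_{\max}$ regular losses of rank.
\end{thm}
\begin{proof}
It suffices to find any function with at least these numbers. Both kinds of points persist under a small perturbation, which makes the function generic, and Theorem \ref{UpThm} then gives equality. Note that different pairs $(p_0,\sigma)$ in Lemma \ref{Local} give different conical intersections.

\smallskip\noindent\underline{Class (C).} Choose distinct $a_1,\dots,a_n\in\C$, and put
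$$d_j(z)=\frac{z-a_j}{\sqrt{1+|a_j|^2}} .$$
Let $\hat z,\hat a_j$ be the images of $z,a_j$ on the unit sphere under stereographic projection. The formula for the chordal distance reads
$$|d_j(z)|^2=\tfrac12(1+|z|^2)(1-\hat z\cdot\hat a_j).$$
So $|d_j|=|d_k|$ on the great circle orthogonal to $\hat a_j-\hat a_k$. On this circle $d_j\ne0$, and $|d_j|-|d_k|$ has nonzero gradient. Three points of a sphere are never collinear. Hence, for each triple, $(|d_j|-|d_l|,|d_k|-|d_l|)$ has two regular zeros, namely the two poles of the circle through $\hat a_j,\hat a_k,\hat a_l$. We choose the $a_j$ so that no four of them are on a circle and none of these poles is $\infty$.

For each pair $j<k$, pick a finite point $z_{jk}$ on its great circle at which no third $|d_l|$ equals $|d_j|$. Put
$$E_{jk}=E_{kj}=e^{i\alpha_{jk}}(z-z_{jk}),\qquad E_{jj}=0 .$$
For all but finitely many $\alpha_{jk}\in[0,2\pi)$, the function $r_{jk}$ has a simple zero at $z_{jk}$ along the great circle, and is nonzero at the poles of all triples containing $j,k$. Lemma \ref{Local}(a) now gives one conical intersection for each pair, and Lemma \ref{Local}(b) gives two for each triple. The pencil $A_\eps$ also has $n$ simple losses of rank, near the $a_j$.

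\smallskip\noindent\underline{Class (P$_1$).} Take general \emph{real} affine functions $d_j$ and $b_j$, and general complex affine functions $E_{jk}=E_{kj}$ for $j\ne k$. Here ``general'' excludes finitely many proper algebraic conditions, so that the points below are finite and regular and there are no further coincidences at them. Put $E_{jj}=i\eta b_j$, where $\eta>0$ is small and is fixed before $\eps$.

Each triple gives the four points $d_j=\pm d_k=\pm d_l$, at which Lemma \ref{Local}(b) applies.

For a pair $j,k$, the set $|d_j|=|d_k|$ consists of two lines. On the line $d_j=d_k$ we have $r_{jk}=\pm\Real E_{jk}$, and on the line $d_j=-d_k$ we have $r_{jk}=\pm\Img E_{jk}$. So each line carries one point at which Lemma \ref{Local}(a) applies.

At the crossing $p_0$ of the two lines we have $d_j=d_k=0$. Taking the linear parts of $d_j,d_k$ as coordinates $q_1,q_2$, we find
$$T(q)=\bmat{q_1+i\eta b_j(p_0)&c\\c&q_2+i\eta b_k(p_0)},\qquad c=E_{jk}(p_0)=|c|e^{i\alpha},$$
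where $\Img c^2\ne0$ and $b_j(p_0)b_k(p_0)\ne0$. For $\eta=0$, the matrix $T(0)$ has the double singular value $|c|$, with Takagi vectors $e^{i\alpha/2}(1,1)/\sqrt2$ and $ie^{i\alpha/2}(1,-1)/\sqrt2$. By \eqref{beta},
$$\beta(\diag(q_1,q_2))=\bigl((q_1+q_2)\cos\alpha,\ -\tfrac12(q_1-q_2)\sin\alpha\bigr).$$
This map is invertible because $\Img c^2\ne0$. The conical intersection of $T$ persists for small $\eta$, so Lemma \ref{Local}(c) applies. Altogether we have $3\binom n2+4\binom n3=K_n$ conical intersections.

Next we count losses of rank. With $b_j,b_k$ evaluated at the same crossing $p_0$, the equation $\det T(q)=0$ reads
$$q_1q_2=\Real c^2+\eta^2b_jb_k,\qquad b_kq_1+b_jq_2=\eta^{-1}\Img c^2 .$$
For small $\eta$ this system has two regular real solutions. Since
$$\eps^{-2}\det A_\eps(p_0+\eps q)=\det T(q)\prod_{l\ne j,k}d_l(p_0)+O(\eps),$$
each pair gives two regular losses of rank. Moreover, near the point $d_j=b_j=0$, the Schur complement of $A_\eps$ onto its $(j,j)$ entry is $g=d_j+i\eps\eta b_j+O(\eps^2)$. The map $(\Real g,\eps^{-1}\Img g)$ tends to $(d_j,\eta b_j)$, so each index gives one more regular loss of rank. The total is $2\binom n2+n=n^2$.

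\smallskip\noindent\underline{Classes (P$_d$) and (T).} Let $B_0+xB_1+yB_2$ be the function just constructed. For (P$_d$), put
$$f_0=\xi_0^d,\qquad f_1=\prod_{k=1}^d(\xi_1-k\xi_0),\qquad f_2=\prod_{k=1}^d(\xi_2-k\xi_0).$$
For (T), put $f_0=\sin y$, $f_1=\cos x$, $f_2=\cos y$. The map $(f_1/f_0,f_2/f_0)$ has $\delta$ regular zeros on $X$, where $\delta=d^2$ and $\delta=2$ respectively. So, for small $\kappa>0$, each conical intersection and each regular loss of rank found above has $\delta$ regular preimages under $(f_1,f_2)/(\kappa f_0)$. Hence the function
$$\kappa f_0B_0+f_1B_1+f_2B_2,$$
which belongs to the class, has at least $\delta K_n$ conical intersections and $\delta n^2$ regular losses of rank.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Part (i) is in Corollary \ref{Parity}, and part (iii) follows from Theorems \ref{UpThm} and \ref{MaxThm}. By these results, every generic function has $N_{\min}\le N\le N_{\max}$ and $N\equiv N_{\min}\pmod 2$, and both extremes occur. Join two extremal functions by a segment as in Theorem \ref{Walls}. Along it $N$ changes by $\pm2$ at a time, so it takes every value $N_{\min},N_{\min}+2,\dots,N_{\max}$. This proves (ii).
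\end{proof}

\begin{rem}
Each value in Theorem \ref{Main}(ii) is taken on an open set of coefficients. It therefore has positive probability in the Gaussian model of \cite{DPP}. For $n=50$, the smallest size used there, every even number of coalescings from $0$ to $164150$ occurs with positive probability. The orders $n^2$ and $n$ observed in those experiments are thus statistical features: a single function of the same form can have an order of $n^3$ coalescings together with $2n^2$ losses of rank.
\end{rem}

\section{Conclusions}

We determined all possible numbers of conical intersections of generic complex symmetric pencils, of generic polynomials in two real variables, and of generic trigonometric functions of the form used in \cite{DPP}. In each class these numbers fill an arithmetic progression of difference two, whose last term is cubic in $n$. For pencils and for polynomials of odd degree, the pairs $(\sigma_1,\sigma_2)$, $(\sigma_3,\sigma_4),\dots$ must each coalesce somewhere on the compact parameter surface, while the other pairs need not.

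Two questions are not settled here. We found the parity of each $N_j$ and the range of their sum, but not which vectors $(N_1,\dots,N_{n-1})$ occur. We also did not find the largest count for matrix polynomials of degree greater than one in a complex variable.

\end{document}
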